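# How Much Is the Forward Operator Worth? Sharp Limits of Model-Aware Learning for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-aware regularization trains a solver $f$ of a linear inverse problem under two Jacobian bounds: $\Lambda$ for $f$, and $L$ for its composition with the forward operator $A\in\mathbb R^{q\times p}$. If $A$ is known only up to an error $\Delta$ in spectral norm, the second bound deteriorates by the factor $\kappa=1+\Delta\Lambda/L$. We determine how much of this loss is unavoidable.

Suppose that the signals lie in a subset of the unit ball with covering numbers at most $(3/r)^d$, for an integer $d\ge3$, and that the noise has norm at most $\eta$. Let $L\ge2$, $p>d$, $q\ge d$ and, if there is noise, $q\ge\log_2(4m)$. We prove that the minimax excess risk over such solvers, from $m$ training pairs, equals
$$\min\{1,\ \eta\Lambda+Lm^{-1/d}\}+\frac sm\min\{1,\ \kappa^{2/(d+2)}Ls^{-1/d}\},\qquad s=\min\{m,p,q\},$$
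up to absolute constants. Knowledge of the operator can therefore help by an unbounded factor, but the largest gain is of order $\kappa^{2/(d+2)}$ rather than $\kappa$. The lower bound for the second term is an explicit noise-free example. The upper bound is attained by a convex program that learns the matrices used in the Jacobian constraints.

## 1 Introduction

In a linear inverse problem, a signal $x\in\mathcal X\subset\mathbb R^p$ has to be recovered from
$$y=Ax+n\in\mathbb R^q,\qquad \|n\|\le\eta .\tag{1}$$
A supervised method fits a solver $f$ to $m$ pairs $(x_i,y_i)$. It is *model-aware* if it also uses $A$, and *model-agnostic* otherwise.

Amjad, Lyu and Rodrigues [1] derived a way of using $A$ from a generalization bound. With $\mathcal Y$ the set of measurements and $\nabla f$ the Jacobian, put
$$\Lambda_{f\circ a}=\sup_{y\in\operatorname{conv}\mathcal Y}\|\nabla f(y)A\|,\qquad \Lambda_f=\sup_{y\in\operatorname{conv}\mathcal Y}\|\nabla f(y)\| .$$
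For $\delta>0$, they bound the gap between test and training error, with probability $1-\zeta$, by
$$(1+\Lambda_{f\circ a})\delta+2\eta\Lambda_f+M\sqrt{\frac{2\mathcal N_{\mathcal X}(\delta/2)\log2+2\log(1/\zeta)}{m}},\tag{2}$$
where $M$ bounds the loss. They then penalize both Jacobian norms during training.

The first penalty requires $A$. Suppose that only an approximation $\tilde A$ with $\|A-\tilde A\|\le\Delta$ is available. Enforcing $\|\nabla f\tilde A\|\le L$ and $\|\nabla f\|\le\Lambda$ then gives only
$$\Lambda_{f\circ a}\le\kappa L,\qquad \kappa=1+\Delta\Lambda/L .$$
The model-agnostic case is $\tilde A=0$, with $\Delta$ a bound on $\|A\|$. So (2) suggests that knowing the operator is worth a factor $\kappa$. This is a comparison of two upper bounds, however, and the training pairs themselves carry information about $A$. It leaves open whether every learner without $A$ must lose, and how much a better model-aware method could gain.

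We answer both questions for signal sets of covering dimension $d\ge3$, with $L\ge2$ and under the mild dimension conditions of Theorem 4. Our contributions are the following.

- We construct noise-free problems that are solved exactly with $A$ in hand. On them, every model-agnostic learner has error at least of order $\min\{1,\kappa^{2/(d+2)}Lm^{-1/d}\}$, provided $\kappa\ge5$ and $3\le m\le\min\{p,q\}$.
- We give a learner that uses only $\tilde A$ and matches this bound. It competes with every solver obeying the two Jacobian bounds for the true operator, even when no such solver is accurate.
- We obtain the minimax excess risk up to absolute constants, jointly in $m,p,q,d,L,\Lambda,\eta,\Delta$. No use of the operator improves it by more than order $\kappa^{2/(d+2)}$, or by more than a constant once $m\ge\kappa^{2/d}\min\{p,q\}$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the bounds, Section 5 describes the learner, and Section 6 gives the examples. Proofs are in the appendix.

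**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_M^2=z^\top Mz$, and $\mathbb B^p$ is the closed unit ball. $\mathcal N_{\mathcal X}(r)$ is the least number of closed balls of radius $r$ that cover $\mathcal X$. The letters $c,C$ denote positive absolute constants.

## 2 Related Work

**Model-aware learning.** The bound (2) builds on algorithmic robustness [2] and on Jacobian bounds for classifiers [3]. Maier et al. [4] show that embedding known operators in a network reduces bounds on its approximation error, and [5] relates the risk of such networks to the sample size. Nguyen et al. [6] compare physics-aware and physics-agnostic convolutional estimators. These works study particular methods. We know of no earlier matching bounds on the value of the operator, over all learners, for Jacobian-bounded solvers.

**Unknown and inexact operators.** Aspri, Korolev and Scherzer [7] prove convergence of regularization by projection using only noise-free training pairs. Lunz et al. [8] learn corrections to an inexact operator. Minimax rates are known for recovering one smooth signal when the operator is observed with noise [9, 10], for learning a linear operator [11], and for regression under an approximately satisfied differential equation [12]. In our setting the object to be learned is a nonlinear solver, and the sample may be far too small to estimate $A$.

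**Techniques.** Log-determinant metric learning under quadratic constraints is due to Davis et al. [13]. See [14] for the sample complexity of metric learning and [15] for nonparametric regression with a learned metric. We count constraints whose removal changes the solution, as in the leave-one-out bound for support vector machines [16]. For John's ellipsoid [17], the Lagrange multipliers sum to the ambient dimension. Our key estimate replaces that dimension by a quantity determined by $\mathcal X$ and $\kappa$.

The lower bounds use the standard argument about unseen points [18], and Theorem 1 is a routine application of it. The new part of the lower bound is the family of operators in Theorem 2. The Wasserstein estimate we use is Dudley's [19].

## 3 Setup

Fix $m,p,q\ge1$, $L\ge2$, $\Lambda>0$ and $\eta,\Delta\ge0$, and let $\kappa=1+\Delta\Lambda/L$. An *instance* consists of:

- matrices $A,\tilde A\in\mathbb R^{q\times p}$ with $\|A-\tilde A\|\le\Delta$;
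- a compact set $\mathcal X\subset\mathbb B^p$ and a distribution $\mu$ of pairs $(x,y)$ with $x\in\mathcal X$ and $\|y-Ax\|\le\eta$;
- a *reference solver* $f:\mathcal Y\to\mathbb R^p$, where $\mathcal Y$ is the support of $y$, such that
$$\|f(y)-f(y')\|\le L\|u\|+\Lambda\|v\|\quad\text{whenever }y,y'\in\mathcal Y,\ \ y-y'=Au+v.\tag{3}$$

Integration along the segment from $y'$ to $y$ shows that every continuously differentiable network with $\Lambda_{f\circ a}\le L$ and $\Lambda_f\le\Lambda$ satisfies (3). In our lower bounds, $f$ is a ReLU network that satisfies (3) on all of $\mathbb R^q$, so both Jacobian bounds hold wherever it is differentiable.

For an integer $d\ge3$, an instance is *$d$-dimensional* if $\mathcal N_{\mathcal X}(r)\le(3/r)^d$ for $0<r\le1$. The ball $\mathbb B^d$ satisfies this condition.

A *learner* receives $\tilde A$, the scalar parameters, and a set $\mathcal S$ of $m$ independent samples from $\mu$. It may randomize, and it returns a map $f_{\mathcal S}$. As in [1], the risk is $l_{\exp}(f)=\mathbb E_\mu\|f(y)-x\|$. The minimax excess risk is
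$$\mathcal E=\inf_{\text{learners}}\ \sup_{d\text{-dimensional instances}}\ \big[\mathbb E\,l_{\exp}(f_{\mathcal S})-l_{\exp}(f)\big].$$

## 4 Analysis: Excess Risk Bounds

We first record what no learner can achieve even with the exact operator.

**Theorem 1 (known operator).** *Let $p>d\ge3$ and $q\ge d$. If $\eta>0$, let also $q\ge\log_2(4m)$. For every learner, even one given $A$, there is a $d$-dimensional instance with $\|A\|\le L/\Lambda$ and $l_{\exp}(f)=0$ on which*
$$\mathbb E\,l_{\exp}(f_{\mathcal S})\ge c\min\{1,\ \eta\Lambda+Lm^{-1/d}\}.$$

The next result isolates the cost of not knowing $A$. The signal set is known and there is no noise.

**Theorem 2 (unknown operator).** *Let $d\ge3$, $\kappa\ge5$ and $s=\min\{m,p,q\}\ge3$. There are a set $\mathcal X$, a ReLU network $F$, and a finite family of noise-free $d$-dimensional instances with signal set $\mathcal X$ and $\tilde A=0$, such that:*

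1. *In each instance the reference solver is $f=F\circ A^+$, where $A^+$ is the pseudoinverse, and $f(Ax)=x$ for all $x\in\mathcal X$.*
2. *Every learner, even one given $\mathcal X$ and $F$, has on some instance*
$$\mathbb E\,l_{\exp}(f_{\mathcal S})\ge\frac1{384}\cdot\frac sm\min\{1,\ \kappa^{2/(d+2)}Ls^{-1/d}\}.$$

The upper bound applies to any signal set. Put $\varepsilon_j=2^{-j}$, $\delta_j=\varepsilon_j/L$ and $m_0=\lceil m/2\rceil$. Let $\omega$ be the expected 1-Wasserstein distance between the law of $x$ and the empirical law of $m_0$ samples.

**Theorem 3 (upper bound).** *Let $J\ge0$ be an integer with $\varepsilon_J\ge\eta\Lambda$, and let $N_j,k_j,r_j\ge0$ be given for $0\le j\le J$. Consider any instance such that, for each $j$:*

- *$\mathcal N_{\mathcal X}(\delta_j/2)\le N_j$;*
- *all of $\mathcal X$ lies within distance $r_j$ of some subspace $W_j$ with $\dim(AW_j)\le k_j$.*

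*Define*
$$D_j=k_j+N_j\Big(1+\frac{\kappa^2r_j^2}{\delta_j^2}\Big),\qquad \Sigma=\sum_{j=0}^J\sqrt{\varepsilon_jD_j}.$$
*The learner of Section 5, which uses these numbers but not $A$, $\mathcal X$ or $W_j$, satisfies*
$$\mathbb E\,l_{\exp}(f_{\mathcal S})\le l_{\exp}(f)+34\,\varepsilon_J+3L\omega+C\,\Sigma^2/m .$$

Together these give the main result.

**Theorem 4 (minimax excess risk).** *Let $L\ge2$, $p>d\ge3$ and $q\ge d$. If $\eta>0$, let also $q\ge\log_2(4m)$. Put $s=\min\{m,p,q\}$. Then $c\mathcal R\le\mathcal E\le C\mathcal R$, where*
$$\mathcal R=\min\{1,\ \eta\Lambda+Lm^{-1/d}\}+\frac sm\min\{1,\ \kappa^{2/(d+2)}Ls^{-1/d}\}.$$
*If $\kappa\ge2$, the same holds when the instances are restricted to $\tilde A=0$.*

For $\Delta=0$ the first term dominates, so it is the model-aware rate. Three conclusions follow.

1. When $m\le\min\{p,q\}$, the rate is $\min\{1,\eta\Lambda+\kappa^{2/(d+2)}Lm^{-1/d}\}$. A learner that knows only $\|A\|\le\Lambda_a$, where $\Lambda_a\Lambda\ge L$, thus faces the effective constant $L^{d/(d+2)}(\Lambda_a\Lambda)^{2/(d+2)}$. This is a weighted geometric mean of the aware and agnostic constants in (2).
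2. The second term of $\mathcal R$ is at most $\kappa^{2/(d+2)}$ times the first. This limits the minimax gain of every model-aware method, including unrolling and preprocessing.
3. The second term is at most the first once $m\ge\kappa^{2/d}\min\{p,q\}$, because $(d-1)(d+2)\ge d^2$. For any $\kappa$, it is at most $\min\{p,q\}/m$.

## 5 Jacobian Regularization with a Learned Operator

The learner does not estimate $A$. At each scale it learns a norm on measurements in which nearby signals look close, and in which the fitted solver is Lipschitz. Set
$$\nu_j=\frac m8\cdot\frac{\sqrt{\varepsilon_jD_j}}{\Sigma},\qquad \lambda_j=\frac{1024\,\varepsilon_j}{\nu_j},\qquad C_j=64\Big(r_j^2\tilde A\tilde A^\top+(\Delta r_j+\varepsilon_j/\Lambda)^2I\Big),$$
and $\Phi_j(M)=\operatorname{tr}(C_jM)-\log\det M$. Ties between nearest points are broken by index.

**Anchors.** For each $j$, scan $i=1,\dots,m_0$. Add $i$ to $\mathcal A_j$ if $\|x_i-x_a\|>\delta_j$ for all $a$ already in $\mathcal A_j$. Let $a_j(x)\in\mathcal A_j$ index the anchor signal nearest to $x$. Call $x$ *covered at level $j$* if $\|x-x_{a_j(x)}\|\le\delta_j$. Define the residual $z_j(x,y)=y-y_{a_j(x)}$ if $x$ is covered, and $z_j(x,y)=0$ otherwise.

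**Batches.** Draw independent Poisson numbers $\tau_j$ with means $\nu_j$. If $\sum_j\tau_j>m-m_0$, return the zero map. Otherwise take disjoint batches of $\tau_j$ unused samples, and let $Z_j$ be the multiset of residuals $z_j$ of batch $j$.

**Convex program.** Let $\hat l(g)=m_0^{-1}\sum_{i\le m_0}\|g_i-x_i\|$. Over $g_1,\dots,g_{m_0}\in\mathbb B^p$ and positive definite $q\times q$ matrices $M_0,\dots,M_J$, minimize
$$\Psi(g,M)=\hat l(g)+\sum_j\lambda_j\Phi_j(M_j)$$
subject to
$$\|g_i-g_{i'}\|\le L\|x_i-x_{i'}\|+2\eta\Lambda\qquad(i,i'\le m_0),\tag{4}$$
$$\|g_a-g_b\|^2\le49\,\varepsilon_j^2\,\|y_a-y_b\|_{M_j}^2\qquad(a,b\in\mathcal A_j),\tag{5}$$
$$\|z\|_{M_j}^2\le1\qquad(z\in Z_j).\tag{6}$$
The program is jointly convex. It is feasible with $g=0$ and small $M_j$. Each $\Phi_j$ is strictly convex with compact sublevel sets, so an optimum $(\hat g,\hat M)$ exists and $\hat M$ is unique. We take the optimal $\hat g$ of least norm.

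**Prediction.** Let $P_j(y)=\hat g_b$, where $b\in\mathcal A_j$ minimizes $\|y-y_b\|_{\hat M_j}$. Put $Q_{-1}=0$, and let $Q_j$ be the projection of $P_j(y)$ onto the ball of radius $96\varepsilon_j$ about $Q_{j-1}$. Return $f_{\mathcal S}(y)=Q_J$.

By Kirszbraun's theorem, (5) says that the anchor values extend to a map $P$ with $\|\nabla P\,M_j^{-1/2}\|\le7\varepsilon_j$ almost everywhere. This is the spectral constraint of [1], with a learned matrix in place of $A$. The proof also works with these extensions in place of the $P_j$. The solver is then continuous, so ReLU networks approximate it uniformly on compact sets.

## 6 Examples

### 6.1 An operator that hides the signal

The following family proves Theorem 2. Put $\theta_0=(\kappa-1)/4\ge1$ and
$$K=\min\{\lfloor\theta_0^{2d/(d+2)}\rfloor,\lfloor s/3\rfloor\},\qquad N=\lfloor s/(3K)\rfloor,$$
$$\delta=\min\{\tfrac12N^{-1/d},\,2/L\},\qquad r=\delta K^{-1/d},\qquad h=L\delta/4,\qquad\theta=\sqrt K\,\delta/r .$$
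Let $E$ have the orthonormal basis $e_i,e_{it}$, for $i\le N$ and $t\le K$. Since $1+N+NK\le s$, we may regard $E$ as a subspace of both $\mathbb R^p$ and $\mathbb R^q$, and choose a unit vector $e_0\perp E$ in $\mathbb R^p$. The set $\mathcal X$ consists of $0$ and the points
$$x(i,t,\xi)=\xi\,(he_0+\delta e_i)+re_{it},\qquad \xi=\pm1 .$$
For signs $\sigma=(\sigma_{it})$, define $T_\sigma:E\to E$ and $A_\sigma$ by
$$T_\sigma e_i=e_i,\qquad T_\sigma e_{it}=\theta e_{it}-\sigma_{it}\frac\delta re_i,\qquad A_\sigma=\frac{2L}\Lambda T_\sigma\Pi_E,$$
where $\Pi_E$ is the orthogonal projection onto $E$. Then
$$A_\sigma x(i,t,\xi)=\frac{2L}\Lambda\big((\xi-\sigma_{it})\delta e_i+\theta re_{it}\big).\tag{7}$$
The distribution $\mu_\sigma$ gives mass $1/(2m)$ to each $x(i,t,\sigma_{it})$ and the remaining mass to $0$, with $y=A_\sigma x$.

On the signals that occur, the first term of (7) vanishes. The sign can then be recovered only by knowing the corresponding entry of the operator.

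Two constraints determine the exponent. Placing $K$ points in each group without exceeding dimension $d$ leads to $\delta/r=K^{1/d}$. Cancelling all $K$ signs costs operator norm of order $\sqrt K\delta/r$, in units of $L/\Lambda$. Setting this equal to $\kappa$ gives $\delta/r=\kappa^{2/(d+2)}$.

### 6.2 Substituting the nominal operator

Jacobian constraints with $\tilde A$ in place of $A$ do not by themselves give the optimal rate. Let $p=q=d$, $\kappa\ge2$, $\tilde A=0$, $A=\Delta I$ and $\eta=0$, with $x$ uniform on $\mathbb B^d$. The exact solver $y/\Delta$ satisfies (3). The map
$$y\mapsto y/\Delta+\tfrac\Lambda2\min_i\|y-y_i\|\,e_1$$
fits the training set, is $\Lambda$-Lipschitz, and trivially obeys the constraint involving $\tilde A$. By volume, $\min_i\|x-x_i\|\ge(2m)^{-1/d}$ with probability at least $1/2$. Its risk is therefore at least $\frac14\Lambda\Delta(2m)^{-1/d}\ge c\kappa Lm^{-1/d}$, for every $m$.

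## 7 Conclusion

For Jacobian-bounded solvers on $d$-dimensional signal sets, the largest minimax advantage of knowing the forward operator is of order $\kappa^{2/(d+2)}$. It occurs when there are fewer training pairs than signal and measurement coordinates, and it fades beyond that point.

Flatter signal sets are easier. If $\mathcal X$ lies within $\delta_j/\kappa$ of a subspace of dimension $N_j$ for each $j$, then Theorem 3 applies with $D_j\le3N_j$.

## 8 Broader Impact

These results bear on the choice between calibrating an imaging device and collecting more data. They are worst-case statements with large constants. The hard instances are synthetic, and the learner is given the scalar parameters. We make no claim about its practical performance.

## References

1. J. Amjad, Z. Lyu, M. R. D. Rodrigues. Model-aware regularization for deep learning approaches to inverse problems. arXiv:2006.10869, 2020.
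2. H. Xu, S. Mannor. Robustness and generalization. *Machine Learning* 86, 2012.
3. J. Sokolić, R. Giryes, G. Sapiro, M. R. D. Rodrigues. Robust large margin deep neural networks. *IEEE Trans. Signal Process.* 65, 2017.
4. A. Maier et al. Learning with known operators reduces maximum training error bounds. arXiv:1907.01992, 2019.
5. A. Maier, M. Hasan, P. Conrad, P. A. Perez-Toro. A deep risk estimator for known operator learning. arXiv:2605.08517, 2026.
6. M. H. Nguyen, Q. B. Do, E. Pauwels, P. Weiss. An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334, 2026.
7. A. Aspri, Y. Korolev, O. Scherzer. Data driven regularization by projection. arXiv:1909.11570, 2019.
8. S. Lunz, A. Hauptmann, T. Tarvainen, C.-B. Schönlieb, S. Arridge. On learned operator correction in inverse problems. arXiv:2005.07069, 2020.
9. S. Efromovich, V. Koltchinskii. On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47, 2001.
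10. M. Hoffmann, M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* 36, 2008.
11. J. Chen, D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.
12. N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
13. J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.
14. N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729, 2015.
15. I. Kuzborskij, N. Cesa-Bianchi. Nonparametric online regression while learning the metric. arXiv:1705.07853, 2017.
16. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
17. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
18. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82, 1989.
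19. R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

## Appendix A: Proofs

In the lower bounds we draw the signs $\sigma$ independently and uniformly, and bound the average risk. We use two facts.

- An index of probability $1/(2m)$ is absent from the training set with probability at least $1/2$.
- Suppose that a coordinate of $x$ is uniform on $\{\pm h\}$, given the learner's information and the test measurement. Then the conditional expected loss is at least $h$, by the triangle inequality.

### Proof of Theorem 1

By volume, $\mathbb B^k$ contains at least $\rho^{-k}$ points at mutual distances at least $\rho$.

For $\rho$-separated points $v_t$, signs $\sigma_t$ and $h>0$, there is a $(2h/\rho)$-Lipschitz ReLU network with value $\sigma_th$ at each $v_t$. If all signs agree, take a constant. Otherwise, for $\sigma_t=1$ and $\sigma_{t'}=-1$, let $\psi_{tt'}$ be the affine function of least slope with values $h$ at $v_t$ and $-h$ at $v_{t'}$. Clip $\max_t\min_{t'}\psi_{tt'}$ to $[-h,h]$.

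*The sampling term.* Put $\rho=(2m)^{-1/d}$ and $h=\min\{1/2,L\rho/8\}$. Take $\rho$-separated $v_1,\dots,v_{2m}\in\mathbb B^d$. With $t$ uniform, let
$$x=(v_t/2,\ \sigma_th,\ 0),\qquad y=Ax,\qquad Ax=(L/\Lambda)(x_1,\dots,x_d,0).$$
The signals lie in $\frac12\mathbb B^d\times\{\pm h\}\times\{0\}$, whose covering numbers are at most $2(1+1/r)^d\le(3/r)^d$ for $r\le1$.

Choose an $(L/2)$-Lipschitz network $\varphi$ with $\varphi(v_t/2)=\sigma_th$. Put $f(y)=(w,\varphi(w),0)$, where $w=(\Lambda/L)(y_1,\dots,y_d)$. This solver has zero risk, and it satisfies (3) because $1+L/2\le L$. Neither $A$ nor the test measurement depends on $\sigma$. On an unseen index the sign is therefore uniform, and the average risk is at least $h/2$.

*The noise term.* Let $\eta>0$, $\alpha=2/\Lambda$ and $h=\min\{1,\eta\Lambda/9\}$. Since $2^{q-1}\ge2m$, there are $\frac12$-separated $v_1,\dots,v_{2m}\in\mathbb B^{q-1}$. With $t$ and $\xi=\pm1$ independent and uniform, let
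$$x=\xi he_1,\qquad Ax=(\alpha x_1,0),\qquad n=\alpha h(\sigma_t,4v_t).$$
Then $\|n\|\le\sqrt{17}\,\alpha h\le\eta$ and $\|A\|\le L/\Lambda$.

Choose a 1-Lipschitz network $\varphi$ with $\varphi(4\alpha hv_t)=\alpha h\sigma_t$, and put
$$f(y)=\alpha^{-1}\big(y_1-\varphi(y_2,\dots,y_q)\big)e_1 .$$
This solver has zero risk and is $\Lambda$-Lipschitz. Also $f(y+Au)-f(y)=u_1e_1$, so (3) holds. With probability at least $1/4$, the test index is unseen and $y_1=0$. On that event $\xi=-\sigma_t$ is conditionally uniform, so the average risk is at least $h/4$.

The larger of the two bounds proves the theorem. ∎

### Proof of Theorem 2

We use the family of Section 6.1. Note that $s/6\le NK\le s/3$ and $1\le\theta=K^{(d+2)/(2d)}\le\theta_0$.

*The signal set.* Since $h,\delta,r\le1/2$, we have $\mathcal X\subset\mathbb B^p$. Also $N\le(2\delta)^{-d}$, and hence $NK\le r^{-d}$. Let $0<\rho\le1$.

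- If $\rho<r$, then $\mathcal N_{\mathcal X}(\rho)\le2NK+1\le3\rho^{-d}$.
- If $r\le\rho<2\delta$, the centres $0$ and $\pm(he_0+\delta e_i)$ give $\mathcal N_{\mathcal X}(\rho)\le2N+1\le3\rho^{-d}$.
- If $\rho\ge2\delta$, the three centres $0,\pm he_0$ suffice.

So the instances are $d$-dimensional.

*The operator.* Write $T_\sigma=\Theta-U$, where $\Theta e_i=e_i$, $\Theta e_{it}=\theta e_{it}$, $Ue_i=0$ and $Ue_{it}=\sigma_{it}(\delta/r)e_i$. The nonzero rows of $U$ are orthogonal and have norm $\theta$, so $\|U\|=\theta$. Checking on the basis gives $T_\sigma^{-1}=\Theta^{-1}+U/\theta$. Hence $\|T_\sigma\|\le2\theta$ and $\|T_\sigma^{-1}\|\le2$. It follows that
$$\|A_\sigma\|\le4\theta_0L/\Lambda=\Delta,\qquad\|A_\sigma^+\|\le\Lambda/L,\qquad A_\sigma^+A_\sigma=\Pi_E .$$

*The solver.* For $w\in E$ let
$$F(w)=w+\frac L4\Big(\max_i\langle w,e_i\rangle_+-\max_i\langle-w,e_i\rangle_+\Big)e_0 .$$
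This ReLU network has Lipschitz constant at most $1+L/2\le L$. Since $h=L\delta/4$, we have $F(\Pi_Ex)=x$ on $\mathcal X$. If $y-y'=A_\sigma u+v$, then
$$\|F(A_\sigma^+y)-F(A_\sigma^+y')\|\le L\|\Pi_Eu+A_\sigma^+v\|\le L\|u\|+\Lambda\|v\| .$$
This proves (3) and part 1.

*The risk.* By (7), the measurement of $x(i,t,\sigma_{it})$ does not depend on $\sigma$. If $(i,t)$ is unseen, $\langle x,e_0\rangle$ is conditionally uniform on $\{\pm h\}$. The average risk is thus at least
$$\frac{NK}{2m}\cdot\frac h2\ge\frac{sh}{24m},\qquad\text{where } h=\min\{LN^{-1/d}/8,\ 1/2\}.$$
If $K=\lfloor s/3\rfloor$, then $N=1$ and $h\ge1/4$. Otherwise $3K\ge\theta_0^{2d/(d+2)}$. Using $\theta_0\ge\kappa/5$ and $5^{2/5}<2$, we then get
$$N^{-1/d}\ge(3K/s)^{1/d}\ge\tfrac12\kappa^{2/(d+2)}s^{-1/d}.$$
In both cases $h\ge\frac1{16}\min\{1,\kappa^{2/(d+2)}Ls^{-1/d}\}$, which proves part 2. ∎

### Proof of Theorem 3

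We first prove two deterministic lemmas. They use the least-norm identity
$$\min\{\|w\|^2:Bw=z\}=z^\top(BB^\top)^{-1}z\tag{8}$$
for a matrix $B$ of full row rank.

Let $g_i^*$ be the projection of $f(y_i)$ onto $\mathbb B^p$. Projection is nonexpansive, so $g^*$ satisfies (4) by (3), and $\mathbb E\,\hat l(g^*)\le l_{\exp}(f)$.

The first lemma shows that, at cost $10D_j$, any feasible matrix can be changed to accommodate the reference solver and leave slack in (6).

**Lemma 1.** *Fix $j$, and let $M\succ0$ satisfy (6). There is $M'\succ0$ such that $(g^*,M')$ satisfies (5) at level $j$, $\|z\|_{M'}^2\le1/2$ for all $z\in Z_j$, and $\Phi_j(M')\le\Phi_j(M)+10D_j$.*

*Proof.* We drop the index $j$ from $\varepsilon,\delta,r,k,N,W$. Each $z\in Z_j$ has the form $Au+v$, where $u\in\mathcal X-\mathcal X$, $\|u\|\le\delta$ and $\|v\|\le2\eta\le2\varepsilon/\Lambda$.

*Step 1: a low-rank matrix for the reference solver.* Let $G=(AA^\top/L^2+I/\Lambda^2)^{-1}$. Apply (8) to $B=[A/L,\ I/\Lambda]$. Together with (3), it gives
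$$\|g_a^*-g_b^*\|^2\le2\|y_a-y_b\|_G^2,\qquad\|z\|_G^2\le5\varepsilon^2\quad(z\in Z_j).$$
Let $\Pi$ be the orthogonal projection onto the span of $G^{1/2}y_a$, $a\in\mathcal A_j$. A ball of radius $\delta/2$ contains at most one anchor signal, so $\operatorname{rank}\Pi\le|\mathcal A_j|\le N$. Put
$$M^*=G^{1/2}\Pi G^{1/2}/(20\varepsilon^2).$$
Then $\|y_a-y_b\|_G^2=20\varepsilon^2\|y_a-y_b\|_{M^*}^2$ for anchors $a,b$. So $g^*$ satisfies (5) with any matrix $\succeq M^*$. Moreover $\|z\|_{M^*}^2\le1/4$ on $Z_j$.

The definition of $G$ gives $\|G^{1/2}\|\le\Lambda$ and $\|G^{1/2}A\|\le L$, hence $\|G^{1/2}\tilde A\|\le\kappa L$. Using also $\Lambda\Delta\le\kappa L$,
$$\operatorname{tr}(C_jM^*)\le\frac{64N}{20\varepsilon^2}\Big(\kappa^2L^2r^2+(\Lambda\Delta r+\varepsilon)^2\Big)\le10N\Big(1+\frac{\kappa^2r^2}{\delta^2}\Big).\tag{9}$$

*Step 2: residuals are close to $AW$.* Write $u=u'+u''$ with $u'\in W$ and $\|u''\|\le2r$. Then $z=Au'+z''$, where
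$$z''=\tilde Au''+v'',\qquad v''=(A-\tilde A)u''+v .$$
With $R=\Delta r+\varepsilon/\Lambda$ we have $\|v''\|\le2R$. Applying (8) to $B=[8r\tilde A,\ 8RI]$ gives
$$\|C_j^{-1/2}z''\|^2\le\tfrac1{16}+\tfrac1{16}=\tfrac18 .\tag{10}$$
This also holds for $r=0$, since then $u''=0$.

*Step 3: shrinking $M$.* In terms of $H=C_j^{1/2}MC_j^{1/2}$,
$$\Phi_j(M)=\operatorname{tr}H-\log\det H+\log\det C_j .$$
Obtain $H_1$ from $H$ by lowering each eigenvalue above 1 to 1. This does not increase the expression above, and $H_1\preceq H$, $H_1\preceq I$.

Let $\Pi'$ be the orthogonal projection onto $H_1^{1/2}C_j^{-1/2}AW$, which has dimension at most $k$. Put
$$H_2=H_1^{1/2}\big(I-\tfrac78\Pi'\big)H_1^{1/2},\qquad M^\circ=C_j^{-1/2}H_2C_j^{-1/2}.$$
Then $\operatorname{tr}H_2\le\operatorname{tr}H_1$ and $\det H_2\ge8^{-k}\det H_1$. Therefore
$$\Phi_j(M^\circ)\le\Phi_j(M)+k\log8.\tag{11}$$
For $z\in Z_j$, let $\zeta=H_1^{1/2}C_j^{-1/2}z$. We have $\|\zeta\|^2\le\|z\|_M^2\le1$. The projection $I-\Pi'$ removes the contribution of $Au'$, so (10) gives $\|(I-\Pi')\zeta\|^2\le1/8$. Hence
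$$\|z\|_{M^\circ}^2=\|(I-\Pi')\zeta\|^2+\tfrac18\|\Pi'\zeta\|^2\le\tfrac14 .$$

Take $M'=M^\circ+M^*$. Adding $M^*$ does not decrease the determinant, so (9) and (11) finish the proof. ∎

Call an element $z$ of $Z_j$ *essential* if deleting its single constraint (6) gives a program whose optimal matrices $M^{(z)}$ satisfy $\|z\|^2_{M_j^{(z)}}>4$. Let $E_j$ be the number of essential elements of $Z_j$.

**Lemma 2.** $\displaystyle\ \hat l(\hat g)+\frac14\sum_j\lambda_jE_j\le\hat l(g^*)+10\sum_j\lambda_jD_j .$

*Proof.* Let $\mathcal K$ be the convex set defined by $g_i\in\mathbb B^p$, $M_j\succ0$, (4) and (5). At $g=0$ with small $M_j$, the constraints (6) hold strictly. By Slater's theorem there are multipliers $w_z\ge0$ such that $(\hat g,\hat M)$ minimizes
$$\mathcal L(g,M)=\Psi(g,M)+\sum_j\lambda_j\sum_{z\in Z_j}w_z\big(\|z\|_{M_j}^2-1\big)$$
over $\mathcal K$, with $\mathcal L(\hat g,\hat M)=\Psi(\hat g,\hat M)$.

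Apply Lemma 1 to each $\hat M_j$, and compare the optimum with $(g^*,M')\in\mathcal K$. This gives
$$\hat l(\hat g)+\frac12\sum_j\lambda_j\sum_{z\in Z_j}w_z\le\hat l(g^*)+10\sum_j\lambda_jD_j .$$
It remains to show that every essential $z$ has $w_z\ge1/2$.

Fix $j$. The function $V=\mathcal L+\lambda_j\log\det M_j$ is convex on $\mathcal K$. The one-sided derivative of $\mathcal L$ from its minimizer towards any $(g,M)\in\mathcal K$ is nonnegative. By convexity of $V$,
$$V(g,M)-V(\hat g,\hat M)\ge\lambda_j\operatorname{tr}(\hat M_j^{-1}M_j-I).$$
If $\beta_1,\dots,\beta_q>0$ are the eigenvalues of $\hat M_j^{-1}M_j$, this reads
$$\mathcal L(g,M)-\mathcal L(\hat g,\hat M)\ge\lambda_j\sum_i(\beta_i-1-\log\beta_i),\tag{12}$$
and every summand is nonnegative.

Now let $z\in Z_j$ be essential. Let $(g,M)$ be an optimum without its constraint, and put $t=\|z\|_{M_j}^2>4$. Then $\Psi(g,M)\le\Psi(\hat g,\hat M)$, and all other constraints hold. So the left side of (12) is at most $\lambda_jw_z(t-1)$. Since $\|z\|^2_{\hat M_j}\le1$, the largest $\beta_i$ is at least $t$. Thus
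$$w_z\ge1-\frac{\log t}{t-1}\ge1-\frac{\log4}3>\frac12 .\qquad∎$$

We can now prove the theorem. By Chebyshev's inequality, the batches exceed the available sample with probability at most $(m/8)/(3m/8)^2\le1/m$. The zero map has risk at most 1. At an additive cost of $1/m$, we may therefore analyse the learner with an unlimited supply of samples for its batches.

*Pointwise error.* Fix a test pair $(x,y)$. Let $i(x)\le m_0$ index the training signal nearest to $x$, and write $\gamma=\hat g_{i(x)}$. Call level $j$ *good* if $x$ is covered at that level and $\|z_j(x,y)\|_{\hat M_j}\le2$.

By (5) and the triangle inequality, $\|P_j(y)-\hat g_a\|\le14\varepsilon_j\|y-y_a\|_{\hat M_j}$ for every $a\in\mathcal A_j$. At a good level, this and (4) give
$$\|P_j(y)-\gamma\|\le28\varepsilon_j+2L\delta_j+2\eta\Lambda\le32\varepsilon_j .$$
Also $\|Q_{-1}-\gamma\|\le1\le64\varepsilon_0$. By induction, $Q_j=P_j(y)$ as long as levels $0,\dots,j$ are good. If $j$ is the first level that is not good, then
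$$\|Q_J-\gamma\|\le64\varepsilon_j+96\sum_{j'\ge j}\varepsilon_{j'}\le256\varepsilon_j .$$
Let $u_j$ be the $\mu$-probability that $x$ is uncovered at level $j$, and let $b_j=\mu\{\|z_j(x,y)\|_{\hat M_j}>2\}$. We have shown that
$$l_{\exp}(f_{\mathcal S})\le\mathbb E_x\|\hat g_{i(x)}-x\|+32\varepsilon_J+256\sum_j\varepsilon_j(u_j+b_j).\tag{13}$$

*The first term.* For any $i\le m_0$ we have $\|x_{i(x)}-x_i\|\le2\|x-x_i\|$. So (4) gives
$$\|\hat g_{i(x)}-x\|\le\|\hat g_i-x_i\|+(2L+1)\|x-x_i\|+2\eta\Lambda .$$
Couple $x$ optimally with a uniform index $i$. The first term of (13) then has expectation at most $\mathbb E\,\hat l(\hat g)+3L\omega+2\varepsilon_J$.

*Uncovered mass.* During the scan, the uncovered mass is nonincreasing. It also equals the conditional probability that the next sample becomes an anchor. Hence $m_0\,\mathbb Eu_j\le\mathbb E|\mathcal A_j|\le N_j$.

*Large residuals.* By exchangeability within batch $j$,
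$$\mathbb E[E_j\mid\tau_j=t+1]=(t+1)\,\mathbb E[b_j\mid\tau_j=t].$$
The Poisson law satisfies $(t+1)\mathbb P(\tau_j=t+1)=\nu_j\mathbb P(\tau_j=t)$. Summing over $t$ gives $\mathbb EE_j=\nu_j\mathbb Eb_j$, and so $256\varepsilon_j\mathbb Eb_j=\frac14\lambda_j\mathbb EE_j$.

Insert these three estimates into (13) and apply Lemma 2:
$$\mathbb E\,l_{\exp}(f_{\mathcal S})\le l_{\exp}(f)+34\varepsilon_J+3L\omega+10\sum_j\lambda_jD_j+\frac{256}{m_0}\sum_j\varepsilon_jN_j+\frac1m .$$
Finally, $\sum_j\lambda_jD_j=8192\,\Sigma^2/m$, $\sum_j\varepsilon_jN_j\le\Sigma^2$ and $\Sigma\ge1$. ∎

### Proof of Theorem 4

Put $\Gamma=\kappa^{2/(d+2)}L$.

*Lower bound.* Theorem 1, with $\tilde A=A$, gives the first term of $\mathcal R$. If $\kappa\ge2$, its instances have $\|A\|\le\Delta$, so they also allow $\tilde A=0$. Theorem 2 gives the second term when $\kappa\ge5$ and $s\ge3$.

If $\kappa<5$, then $\Gamma\le2L$, and the second term is at most twice the first. If $s<3$, then $m\le2$, and the first term equals 1. This covers all cases.

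For the upper bound we need Dudley's estimate [19] with a constant independent of $d$.

**Lemma 3.** *Every $d$-dimensional instance with $d\ge3$ has $\omega\le Cm^{-1/d}$.*

*Proof.* For $i\ge0$, let $\rho_i=3\cdot2^{-i}$, and let $\mathcal T_i$ be the centres of a minimal $\rho_i$-cover of $\mathcal X$. Then $|\mathcal T_i|\le2^{id}$, since one ball suffices when $\rho_i\ge1$. Choose $k$ with $2^{kd}\le m_0<2^{(k+1)d}$.

Let $\pi_k(x)\in\mathcal T_k$ be nearest to $x$, and let $\pi_{i-1}(x)\in\mathcal T_{i-1}$ be nearest to $\pi_i(x)$. For 1-Lipschitz $\varphi$, the increment $\varphi(\pi_i(x))-\varphi(\pi_{i-1}(x))$ is a function of $\pi_i(x)$ bounded by $3\rho_i$. By Cauchy–Schwarz, the expected $\ell_1$ distance between the empirical and true laws of $\pi_i(x)$ is at most $\sqrt{2^{id}/m_0}$. Telescoping and Kantorovich duality give
$$\omega\le2\rho_k+\sum_{i=1}^k3\rho_i\sqrt{2^{id}/m_0}.$$
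Successive summands grow by a factor of at least $\sqrt2$, so $\omega\le C\rho_k\le Cm^{-1/d}$. ∎

*Upper bound.* Take $N_j=(6L/\varepsilon_j)^d$. There are two admissible choices of $(r_j,k_j)$.

- Take $r_j=\delta_j\kappa^{-2/(d+2)}$, with $W_j$ spanned by the centres of a minimal $r_j$-cover. Then we may take $k_j=(3\Gamma/\varepsilon_j)^d$, and $N_j\kappa^2r_j^2/\delta_j^2=(6\Gamma/\varepsilon_j)^d$.
- Take $r_j=0$, $W_j=\mathbb R^p$ and $k_j=\min\{p,q\}$.

The better choice depends only on the scalar parameters, and gives
$$D_j\le(6L/\varepsilon_j)^d+\min\{p,\ q,\ (7\Gamma/\varepsilon_j)^d\}.\tag{14}$$

Let $\Gamma'=\Gamma$ if $s=m$, and $\Gamma'=L$ otherwise. Put $\varepsilon_*=\max\{\eta\Lambda,\,7\Gamma'm^{-1/d}\}$, so that $\min\{1,\varepsilon_*\}\le7\mathcal R$. If $\varepsilon_*>1$, the zero map suffices. Otherwise choose $J$ with $\varepsilon_*\le\varepsilon_J<2\varepsilon_*$. By Lemma 3, $34\varepsilon_J+3L\omega\le C\mathcal R$. It remains to bound $\Sigma$.

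Since $d\ge3$, the quantity $\varepsilon_j^{(1-d)/2}$ at least doubles at each level. Hence
$$\sum_{j\le J}\sqrt{\varepsilon_j(7\Gamma'/\varepsilon_j)^d}\le2\sqrt{\varepsilon_Jm}.\tag{15}$$
If $s=m$, then (14) and (15) give $\Sigma\le4\sqrt{\varepsilon_Jm}$.

If $s<m$, then $s=\min\{p,q\}$, and (15) handles the first term of (14). Put $t=7\Gamma s^{-1/d}$, so that the second term is $s\min\{1,(t/\varepsilon_j)^d\}$. Its contribution to $\Sigma$ splits into two geometric sums.

- The levels with $\varepsilon_j\le t$ contribute at most $4\sqrt{s\min\{1,t\}}$.
- The levels with $\varepsilon_j>t$ exist only if $t<1$, and contribute at most $2\sqrt{st}$.

In both cases,
$$\frac{\Sigma^2}m\le C\Big(\varepsilon_J+\frac sm\min\{1,\Gamma s^{-1/d}\}\Big)\le C\mathcal R .$$
Theorem 3 completes the proof. ∎
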